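# Exact rates and efficient estimation for the correlation parameters of the multivariate fractional Ornstein–Uhlenbeck process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dugo, Giorgio and Pigato estimate the two cross-correlation parameters of the multivariate fractional Ornstein–Uhlenbeck process by moment methods. Their $\sqrt n$ limit theorems need known marginal parameters and $H_1+H_2<3/2$. We construct a single estimator that is $\sqrt n$-asymptotically normal for all Hurst exponents, with unknown marginals, uniformly over all bounded sampling steps. We prove that it attains the local asymptotic minimax bound, and that the rate $\sqrt n$ is impossible when the step diverges. We also sharpen the theory of the original estimators. Their limit for $H_1+H_2>3/2$ is never Gaussian, and their high frequency versions have Gaussian fluctuations for all Hurst exponents. The conjectured rate for the asymmetry parameter of the multivariate fractional Brownian motion holds, with a logarithmic correction at one point.

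## 1. Introduction

This paper concerns inference for the multivariate fractional Ornstein–Uhlenbeck process (mfOU) of [11], which is driven by a multivariate fractional Brownian motion (mfBm). Two components are coupled through a correlation $\rho$ and an asymmetry parameter $\eta$. Let $H=H_1+H_2$ be the sum of their Hurst exponents.

In [11] the marginal parameters are known. At a fixed step, the estimators $\hat\rho_n,\hat\eta_n$ are $\sqrt n$-normal when $H<3/2$. For $H>3/2$ the normalization drops to $n^{2-H}$, and it is left open whether the limit can be Gaussian. At a step $\Delta_n\to0$, a central limit theorem is proved only for the estimator $\tilde\rho_n$ of $\rho$. It requires $H<3/2$, $n\Delta_n\to\infty$ and $n(\Delta_n^2+\Delta_n^{4-2H})\to0$.

Our main result, Theorem 3.5, removes these restrictions by means of a new estimator. It gives a joint $\sqrt n$ central limit theorem for the correlation parameters and the Hurst exponents. No parameter is known, the Hurst exponents are arbitrary, and the step only has to be bounded. Theorem 3.6 shows that the limiting covariance is optimal and that the boundedness of the step is necessary. Theorems 3.1–3.3 answer questions raised in [11] about the original estimators.

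*Related work:* The closest result is the generalized method of moments of [12], which allows unknown marginals at a fixed step. Its central limit theorem requires $\max_jH_j<3/4$, $H_j+H_k\ne1$ and a starting point near the true value. Global identifiability is left open there. Moment estimators for the mfBm are studied in [1, 5].

General Whittle theory for a fixed vector long memory model is in [16]. For scalar Gaussian series, local asymptotic normality and efficiency are treated in [8, 18] at a fixed step and in [6, 7, 14] at high frequency. From [6, 14] we take the idea of absorbing $\Delta^{H_j}$ into the scale. We also use Le Cam's one-step method, and differencing as in [1, 4].

The limit in Theorem 3.1 is of the non-symmetric Rosenblatt type found in [3, 13, 17], and we obtain it by the rescaling of [10]. Hosking [15] observed that differences of sample autocovariances can converge at the rate $\sqrt n$ under strong memory.

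We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms, and $\asymp$ for two-sided bounds up to constants. Positive constants $c,C$ may change from line to line. Hermitian matrices are ordered as quadratic forms. Integrals without limits are over $[-\pi,\pi]$ in each variable.

*Outline:* Section 2 describes the model and Section 3 states the results. Section 4 is a summary. The proofs are in Section 5, and the appendix collects facts on Gaussian quadratic forms.

## 2. The mfOU process and its spectral properties

### 2.1. The model

Let $\mathbf H=(H_1,\dots,H_d)\in(0,1)^d$ and $H_{jk}=H_j+H_k$. Let $\rho$ be symmetric with unit diagonal and let $\eta$ be antisymmetric. Set
$$G_{jk}=\Gamma(H_{jk}+1)\sin\tfrac{\pi H_{jk}}2\,\rho_{jk}+i\zeta_{jk},\qquad 
\zeta_{jk}=\begin{cases}\Gamma(H_{jk}+1)\cos\frac{\pi H_{jk}}2\,\eta_{jk},&H_{jk}\ne1,\\ \frac\pi2\eta_{jk},&H_{jk}=1.\end{cases}\tag{2.1}$$
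The mfBm exists if and only if $G\ge0$, see [2]. **We assume throughout that $G$ is positive definite.** Put $G(x)=G$ for $x>0$ and $G(x)=\overline G$ for $x<0$.

The mfBm and the mfOU $Y^j_t=\nu_j\int_{-\infty}^te^{-\alpha_j(t-u)}dB^j_u$, with $\alpha_j,\nu_j>0$, have the representations
$$B^j_t=\int_{\mathbb R}\frac{e^{itx}-1}{ix}|x|^{\frac12-H_j}W_j(dx),\qquad Y^j_t=\nu_j\int_{\mathbb R}\frac{e^{itx}|x|^{\frac12-H_j}}{\alpha_j+ix}W_j(dx).\tag{2.2}$$
Here $W$ is a Hermitian Gaussian random measure with $\mathbb E\,W(dx)W(dx)^*=G(x)\,dx/2\pi$. The first formula is in [2], and the second follows by integration by parts. The signs are those of [11]: for $t,u\ge0$ and $H_{jk}\neq1$,
$$2\,\mathbb EB^j_tB^k_u=(\rho_{jk}+\eta_{jk})t^{H_{jk}}+(\rho_{jk}-\eta_{jk})u^{H_{jk}}-\big(\rho_{jk}+\eta_{jk}\operatorname{sign}(t-u)\big)|t-u|^{H_{jk}}.\tag{2.3}$$

The parametrization by $\eta$ is discontinuous at $H_{jk}=1$, so we use $\zeta$ as a coordinate. Write $\beta=(\mathbf H,(\rho_{jk},\zeta_{jk})_{j<k})$ and $\theta=(\alpha,\nu,\beta)$. The set $\Theta$ of admissible $\theta$ is open.

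### 2.2. The sampled process

We say that a stationary sequence has spectral density $f$ if its covariance at lag $h$ is $\frac1{2\pi}\int e^{ih\lambda}f(\lambda)d\lambda$. For a step $\Delta>0$, put
$$a_j=\alpha_j\Delta,\qquad \ell_j=\log(\nu_j\Delta^{H_j}),\qquad\psi=(\ell,\beta),\qquad\vartheta=(a,\psi).$$
Let $\Psi$ be the range of $\psi$. By (2.2), the sequence $(Y_{l\Delta})_l$ has spectral density
$$(f_\vartheta)_{jk}(\lambda)=\sum_{x\in\lambda+2\pi\mathbb Z}\frac{e^{\ell_j+\ell_k}G_{jk}(x)|x|^{1-H_{jk}}}{(a_j+ix)(a_k-ix)}.\tag{2.4}$$
We use this formula for all $a\in[0,\infty)^d$.

The second differences of the sequence have density $g_\vartheta=|1-e^{i\lambda}|^4f_\vartheta$. Let $r(\vartheta)=(r_h)_{h\ge0}$ be their covariances, with the norm $\|r\|_*=\sum_h2^{-h}\|r_h\|$. Finally, set
$$w_j(\lambda)=1+\frac{|\lambda|^{1-2H_j}}{a_j^2+\lambda^2},\qquad w=\operatorname{diag}(w_j),\qquad L(\lambda)=1+\log\frac\pi{|\lambda|}.$$

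**Lemma 2.1.** *Uniformly on compact subsets of $[0,\infty)^d\times\Psi$, for $0<|\lambda|\le\pi$ and fixed multi-indices $\gamma,\delta$,*
$$cw\le f_\vartheta\le Cw,\qquad\pm\,\partial_a^\gamma\partial_\psi^\delta f_\vartheta\le C\big(\min_ja_j+|\lambda|\big)^{-|\gamma|}L^{|\delta|}\,w.\tag{2.5}$$
*On such sets, $g_\vartheta$ is uniformly bounded and Lipschitz in $\lambda$, and each derivative of $g_\vartheta^{\pm1}$ in $(\vartheta,\lambda)$ is $O(|\lambda|^{-C})$. The map $\vartheta\mapsto g_\vartheta$ is $C^1$ with values in $L^1$.*

The next lemma gives global identifiability.

**Lemma 2.2.** *The maps $\vartheta\mapsto f_\vartheta$ on $(0,\infty)^d\times\Psi$ and $\psi\mapsto f_{0,\psi}$ on $\Psi$ are injective and have injective differentials. Moreover,*
$$|\vartheta-\vartheta'|\le C\|r(\vartheta)-r(\vartheta')\|_*\tag{2.6}$$
*on compact subsets of $(0,\infty)^d\times\Psi$. For pairs with $a=a'$, (2.6) also holds on compact subsets of $((0,\infty)^d\cup\{0\})\times\Psi$.*

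## 3. Estimation of the correlation parameters

In Sections 3.1 and 3.2 we take $d=2$, $H=H_{12}$, $\rho=\rho_{12}$ and $\eta=\eta_{12}$.

### 3.1. The low frequency estimator

As in [11], assume here that $H\ne1$ and $H_j\ne1/2$, and fix an integer lag $s\ge1$. For $\{j,k\}=\{1,2\}$, let $\hat c_{jk}(h)=\frac1n\sum_{l=1}^{n-h}Y^j_{l+h}Y^k_l$ and
$$I_{jk}=\int_0^s\!\!\int_0^\infty e^{\alpha_ju-\alpha_kv}(u+v)^{H-2}dv\,du,\qquad P_{jk}=\frac{e^{\alpha_js}\hat c_{jk}(s)-\hat c_{jk}(0)}{\nu_1\nu_2H(H-1)I_{jk}}.$$
By [11, Theorem 2.4], replacing the sample covariances by the true ones turns $P_{jk}$ into $(\rho+\eta_{jk})/2$. The estimators of [11] are $\hat\rho_n=P_{12}+P_{21}$ and $\hat\eta_n=P_{12}-P_{21}$.

**Theorem 3.1.** *(i) Let $H>3/2$. Define constants $\tau_{jk}>0$ and a double Wiener–Itô integral $R$ by*
$$\tau_{jk}=\frac{e^{\alpha_js}-1}{\alpha_1\alpha_2H(H-1)I_{jk}},\qquad R=\iint_{\mathbb R^2}\frac{e^{i(x+y)}-1}{i(x+y)}|x|^{\frac12-H_1}|y|^{\frac12-H_2}W_1(dx)W_2(dy).$$
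*Then*
$$n^{2-H}(\hat\rho_n-\rho,\ \hat\eta_n-\eta)\overset d\to(\tau_{12}+\tau_{21},\ \tau_{12}-\tau_{21})\,R.$$
*The variable $R$ is non-degenerate, is not Gaussian, and has no non-degenerate independent Gaussian summand. Moreover, $\tau_{12}=\tau_{21}$ if and only if $\alpha_1=\alpha_2$.*

*(ii) Let $\alpha_1=\alpha_2$, with $H\ge3/2$ allowed. Then $\sqrt n(\hat\eta_n-\eta)\overset d\to\mathcal N(0,\sigma^2)$, where*
$$\sigma^2=\frac2\pi\Big(\frac{e^{\alpha_1s}}{\nu_1\nu_2H(H-1)I_{12}}\Big)^2\int\sin^2(s\lambda)\big(f_{11}f_{22}-\operatorname{Re}(f_{12}^2)\big)d\lambda\in(0,\infty)$$
*and $f$ is given by (2.4) with $\Delta=1$.*

This decides the question left open around [11, Theorem 3.9]. It also explains why $\hat\eta_n$ converged faster than predicted in the simulations of [11], which used $\alpha_1=\alpha_2$.

### 3.2. The high frequency estimator

With $Z^j_l=Y^j_{l\Delta_n}/(\nu_j\Delta_n^{H_j})$, the high frequency estimators of [11] are
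$$\tilde\rho_n=\frac1n\sum_{l=0}^{n-1}(Z^1_{l+1}-Z^1_l)(Z^2_{l+1}-Z^2_l),\qquad\tilde\eta_n=\frac1n\sum_{l=0}^{n-1}(Z^1_lZ^2_{l+1}-Z^1_{l+1}Z^2_l).$$

**Theorem 3.2.** *Let $\Delta_n\to0$ and $n\Delta_n\to\infty$. For all $H_1,H_2\in(0,1)$,*
$$\operatorname{Var}\tilde\rho_n\asymp\frac1n\int_0^1(\Delta_n+x)^{2-2H}dx,\qquad\operatorname{Var}\tilde\eta_n\asymp\frac1n\int_0^1(\Delta_n+x)^{-2H}dx.$$
*Each estimator, centered at its mean and divided by its standard deviation, converges in law to $\mathcal N(0,1)$.*

In particular, $\tilde\rho_n$ is not $\sqrt n$-consistent for $H\ge3/2$, and $\tilde\eta_n$ is not $\sqrt n$-consistent for $H\ge1/2$.

For the mfBm, simulations led [11] to conjecture the rate $\sqrt n$ for $H<1/2$ and the rate $n^{1-H}$ for $1/2\le H\le1$.

**Theorem 3.3.** *Let $H\neq1$, and compute $\tilde\eta_n$ with $\nu_jB^j$ in place of $Y^j$, at any step. Then*
$$\mathbb E(\tilde\eta_n-\eta)^2\asymp\begin{cases}n^{-1},&H<1/2,\\ n^{-1}\log n,&H=1/2,\\ n^{2H-2},&H>1/2.\end{cases}$$

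Here $n\tilde\eta_n$ is a discrete Lévy area. For $H_1=H_2$, the threshold is the value $1/4$ familiar from [9].

### 3.3. An efficient estimator for every bounded step

Now let $d\ge2$ and let $\theta$ be entirely unknown. We observe $Y_{l\Delta_n}$ for $0\le l\le n+1$, and $X_1,\dots,X_n$ denote the second differences. Put
$$\hat r_h=\frac1n\sum_{l=1}^{n-h}X_{l+h}X_l^\top,\qquad\mathcal I_n(\lambda)=\frac1n\Big(\sum_lX_le^{-il\lambda}\Big)\Big(\sum_lX_le^{-il\lambda}\Big)^*.$$

Fix $\varepsilon_n\to0$ such that $n\varepsilon_n^K\to\infty$ for every $K$, for example $\varepsilon_n=e^{-\sqrt{\log n}}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$, and let $\chi_n(\lambda)=\chi(|\lambda|/\varepsilon_n)$.

For coordinates $p,q$ of $\vartheta$, set $S_p=f^{-1/2}(\partial_pf)f^{-1/2}$ and $\phi_p=\chi_ng^{-1}(\partial_pg)g^{-1}$. Define
$$U_n(\vartheta)_p=\frac1{4\pi}\int\operatorname{tr}[\phi_p(\mathcal I_n-g)],\qquad J_n(\vartheta)_{pq}=\frac1{4\pi}\int\chi_n\operatorname{tr}(S_pS_q).$$
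Finally, fix continuous functions $\pi_1\ge0$ on $(0,\infty)^d\times\Psi$ and $\pi_2\ge0$ on $\Psi$ with compact sublevel sets.

**Definition 3.4.** The estimator is built in three steps, with measurable choices of minimizers.

1. Keep every $m$-th observation, where $m=\lceil1/\Delta_n\rceil$. Let $N$ be the number of second differences of this subsample, and $\hat r'$ their sample covariances. Let $(a',\psi')$ minimize $\|\hat r'-r(\vartheta)\|_*+N^{-1/2}\pi_1(\vartheta)$, and put $\bar a=a'/m$. If $N=0$, put $\bar a_j=\Delta_n$.

2. Let $\hat\sigma_j^2=(\hat r_0)_{jj}$ and $D=\operatorname{diag}(1/\hat\sigma_j)$. Let $\bar\psi$ minimize
$$\|D(\hat r-r(\bar a,\psi))D\|_*+n^{-1/2}\pi_2(\ell-\log\hat\sigma,\beta),$$
and put $\bar\vartheta=(\bar a,\bar\psi)$.

3. If $\Delta_n\ge\varepsilon_n$, compute $\bar\vartheta+J_n(\bar\vartheta)^{-1}U_n(\bar\vartheta)$. Otherwise compute $\bar\psi+(J_n(\bar\vartheta)_{\psi\psi})^{-1}U_n(\bar\vartheta)_\psi$.

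The estimator $\beta^\star_n$ is the $\beta$-part of the result, and $V^\star_n$ is the $\beta$-block of the inverse matrix used. They are defined arbitrarily if the matrix is singular.

For $\Delta>0$, let $J(\theta,\Delta)$ be the matrix $\frac1{4\pi}\int\operatorname{tr}(S_pS_q)$ at $a=\alpha\Delta$, indexed by all coordinates of $\vartheta$. For $\Delta=0$, use the same formula at $a=0$, indexed by the coordinates of $\psi$ only. This matrix does not depend on $\ell$. It is finite by Lemma 2.1 and positive definite by Lemma 2.2. Let $V(\theta,\Delta)$ be the $\beta$-block of its inverse.

**Theorem 3.5.** *Let $\theta_n=(\alpha_n,\nu_n,\beta_n)\to\theta\in\Theta$ and $\Delta_n\to\Delta\in[0,\infty)$. Under $\mathbb P_{\theta_n}$,*
$$\sqrt n(\beta^\star_n-\beta_n)\overset d\to\mathcal N(0,V(\theta,\Delta)),\qquad V^\star_n\to V(\theta,\Delta)\ \text{ in probability}.$$
*Hence $\sqrt n\,(V_n^\star)^{-1/2}(\beta^\star_n-\beta)$ is asymptotically standard normal, uniformly over $\theta$ in compact sets and over all steps in any bounded interval $(0,\bar\Delta]$.*

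Call $\mathcal L$ a *loss* if it is nonnegative, bounded, continuous and even, with convex sublevel sets.

**Theorem 3.6.** *Fix $\theta\in\Theta$.*

*(i) Let $\Delta_n\to\Delta\in[0,\infty)$ with $|\log\Delta_n|=o(n^{1/4})$. Let $\kappa$ be a vector-valued function that is $C^1$ near $\beta$, with Jacobian $\dot\kappa$ at $\beta$. For every loss $\mathcal L$ and all estimators $\hat\kappa_n$,*
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\sup_{|\theta'-\theta|<\delta}\mathbb E_{\theta'}\mathcal L\big(\sqrt n(\hat\kappa_n-\kappa(\beta'))\big)\ge\mathbb E\,\mathcal L\big(\mathcal N(0,\dot\kappa V(\theta,\Delta)\dot\kappa^\top)\big).$$
*Equality holds for $\hat\kappa_n=\kappa(\beta_n^\star)$.*

*(ii) If $\Delta_n\to\infty$, no estimator of $(\rho_{12},\zeta_{12})$ is $\sqrt n$-consistent uniformly on a neighborhood of $\theta$, even when the marginal parameters are known.*

### 3.4. Comments

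**Remark 3.7** (The parameter $\eta$). If $H_{jk}\ne1$, then $(\rho_{jk},\eta_{jk})$ is a smooth function of $\beta$ by (2.1). Its plug-in estimator is therefore $\sqrt n$-normal and efficient. If $H_{jk}=1$, then $2\zeta^\star_{jk}/\pi$ is a $\sqrt n$-normal estimator of $\eta_{jk}$.

**Remark 3.8** (A gain in the rough case). Take $d=2$, $H_1=H_2$, $\rho=\eta=0$ and $\Delta=0$. Then $S_\rho=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ is orthogonal to the other $S_p$, so $\rho_n^\star$ has asymptotic variance $1$. By [11, Theorem 3.15], the asymptotic variance of $\tilde\rho_n$ is the sum of the squared autocorrelations of fractional Gaussian noise. For $H_j=0.1$ this is about $1.36$, although $\tilde\rho_n$ uses the true marginal parameters.

## 4. Summary and outlook

The threshold $H=3/2$, the knowledge of the marginals and the conditions on $n\Delta_n^p$ in [11] are limitations of particular estimators. The model itself allows efficient $\sqrt n$ inference without them. We have not treated singular $G$ or growing dimension. Our results are asymptotic, and the choice of $\varepsilon_n$ in finite samples remains to be studied.

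## 5. Proofs and technical results

**Proof of Lemma 2.1.** Each summand in (2.4) has the form $EG(x)E^*$ with $E$ diagonal, and $cI\le G(x)\le CI$. On the diagonal, the terms with $x\ne\lambda$ have a sum bounded above and below. This gives $f\asymp w$.

In the entrywise bounds, a $\psi$-derivative costs a factor $C(1+|\log|x||)$ and an $a_j$-derivative costs a factor $C/|a_j+ix|$. The differentiated series converge uniformly away from $\lambda=0$. This gives (2.5).

A $\lambda$-derivative costs a factor $C/|x|$. Since $g\ge c\lambda^4I$, the polynomial bounds follow. Finally, the term $x=\lambda$ contributes $O(|\lambda|^{3-H_{jk}})$ to $g_{jk}$ and $O(|\lambda|^{2-H_{jk}})$ to its first derivatives. As $H_{jk}<2$, the Lipschitz bound follows, and dominated convergence gives the $C^1$ property. ∎

**Proof of Lemma 2.2.** The terms with $x\neq\lambda$ in (2.4) are jointly smooth in the parameters and in $\lambda$ near $0$. Hence
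$$f_{jj}(\lambda)=\frac{c_j|\lambda|^{1-2H_j}}{a_j^2+\lambda^2}+\text{a function smooth near }0,\qquad c_j=e^{2\ell_j}G_{jj}.$$
We use $(a_j,H_j,c_j)$ as marginal coordinates and distinguish three cases.

- If $a_j=0$, the leading term $c_j|\lambda|^{-1-2H_j}$ determines $H_j$ and $c_j$.
- If $a_j>0$ and $H_j\neq\frac12$, the first two non-integer powers in the expansion are $c_ja_j^{-2}|\lambda|^{1-2H_j}$ and $-c_ja_j^{-4}|\lambda|^{3-2H_j}$. They determine all three parameters.
- If $a_j>0$ and $H_j=\frac12$, then $f_{jj}$ is smooth, which singles out this case. The covariances $c_je^{-a_j|h|}/(2a_j)$ determine $a_j$ and $c_j$.

Suppose that a directional derivative of $f_{jj}$ vanishes. Then
$$\frac{|\lambda|^{1-2H_j}}{a_j^2+\lambda^2}\Big(\dot c_j-2c_j\dot H_j\log|\lambda|-\frac{2c_ja_j\dot a_j}{a_j^2+\lambda^2}\Big)$$
extends smoothly to $0$. The logarithm forces $\dot H_j=0$. In the first two cases the bracket must then vanish identically, so $\dot c_j=a_j\dot a_j=0$. In the third case, the covariances at lags $0$ and $1$ give $\dot c_j=\dot a_j=0$.

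With the marginals fixed, $f_{jk}$ is real-linear in $G_{jk}$, which is an invertible linear function of $(\rho_{jk},\zeta_{jk})$. So it remains to show that $f_{jk}\equiv0$ implies $G_{jk}=0$.

If $f_{jk}\equiv0$, the term $x=\lambda$ extends smoothly to $0$. For $a=0$ this term is unbounded unless $G_{jk}=0$. For $a\in(0,\infty)^d$, the function $G_{jk}(\lambda)|\lambda|^{1-H_{jk}}$ must be smooth. So either $G_{jk}=0$, or $H_{jk}=1$ and $G_{jk}$ is real. In the latter case $0=\frac1{2\pi}\int f_{jk}=e^{\ell_j+\ell_k}G_{jk}/(a_j+a_k)$.

Finally, $r$ is $C^1$ by Lemma 2.1. If (2.6) failed, we could extract convergent pairs along which $\|r(\vartheta)-r(\vartheta')\|_*/|\vartheta-\vartheta'|\to0$. Distinct limits would contradict injectivity. Equal limits would contradict injectivity of the differential. ∎

Theorems 3.1(ii) and 3.2 rest on the next lemma. Put $D_n(t)=\sum_{l=0}^{n-1}e^{ilt}$.

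**Lemma 5.1.** *Let $d=2$ and fix $\alpha,\psi,s$. Let $\Delta=\Delta_n$ be bounded with $n\Delta\to\infty$, and let $Z$ be centered Gaussian with density $f_{\alpha\Delta,\psi}$. Set*
$$Q_0=\sum_{l=0}^{n-1}(Z^1_lZ^2_{l+s}-Z^1_{l+s}Z^2_l),\qquad Q_1=\sum_{l=0}^{n-1}(Z^1_{l+1}-Z^1_l)(Z^2_{l+1}-Z^2_l).$$
*For $q=0,1$, let $v_q=\int_0^1(\Delta+x)^{2q-2H}dx$. Then $\operatorname{Var}Q_q\asymp nv_q$, and the standardized $Q_q$ converges in law to $\mathcal N(0,1)$.*

**Proof.** The Fourier kernels of the two forms are
$$K_0=(e^{isy}-e^{isx})D_n(x+y),\qquad K_1=(e^{ix}-1)(e^{iy}-1)D_n(x+y).$$
Let $k$ be the integral operator with kernel $K_q(x,y)\sqrt{w_1(x)w_2(y)}$. By (2.5), (A1) and (A2), it suffices to show that $\|k\|_2^2\asymp nv_q$ and $\|k\|^2=o(nv_q)$. We use the elementary bounds
$$|x|w_j(x)\le C(\Delta+|x|)^{-2H_j},\qquad\int w_j\le C\Delta^{-2H_j},\qquad(\Delta+|x|)^{1+2q-2H}\le Cv_q.$$
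Let $\mathcal D=\{|x|/2\le|y|\le2|x|\}$.

*Outside $\mathcal D$.* Here $|K_q|\le C\min(|x|,|y|)^q$. For $q=0$, this region contributes at most $C\Delta^{-2H}$ to $\|k\|_2^2$. For $q=1$, we have
$$\int_{|y|\le|x|}y^2w_j(y)\,dy\le Cx^2(\Delta+|x|)^{-2H_j},$$
so the contribution is at most $C\int(\Delta+|x|)^{1-2H}dx$. In both cases it is $O(v_q/\Delta)=o(nv_q)$.

*On $\mathcal D$.* Here $|k(x,y)|\le C(\Delta+|x|)^{q-H}|D_n(x+y)|$, so $\|k1_{\mathcal D}\|_2^2\le Cnv_q$. The integral of $|D_n|$ over a set of measure $O(|x|)$ is $O(\log(2+n|x|))$. Schur's test therefore gives
$$\|k1_{\mathcal D}\|^2\le C\sup_x(\Delta+|x|)^{2q-2H}\log^2(2+n|x|)\le Cnv_q\sup_{t\ge n\Delta}\frac{\log^2(2+t)}t=o(nv_q).$$

*Lower bound.* Restricting to $2/n\le x\le1/s$ and $|x+y|\le1/n$ gives, for large $n$,
$$\|k\|_2^2\ge cn\int_{2/n}^{1/s}\frac{x^{4+2q-2H}}{(\Delta+x)^4}dx\ge cnv_q.\qquad∎$$

**Proof of Theorem 3.1.** (i) Let $z^j_l=\int_{-1}^1e^{ilx}|x|^{1/2-H_j}W_j(dx)$. For fixed $h$, the transfer function of the sequence $Y^j_{l+h}-\nu_jz^j_l/\alpha_j$ is bounded by $C|x|^{1/2-H_j}\min(|x|,|x|^{-1})$. This sequence therefore has a bounded spectral density. By (A3),
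$$\hat c_{jk}(h)-\mathbb EY^j_hY^k_0=\frac{\nu_1\nu_2}{\alpha_1\alpha_2}\,\frac1n\sum_{l=0}^{n-1}(z^1_lz^2_l-\mathbb Ez^1_lz^2_l)+O_{L^2}(n^{-1/2}).$$
By the scaling of $W$, the last sum multiplied by $n^{1-H}$ has the law of
$$\iint_{[-n,n]^2}\frac1nD_n\Big(\frac{x+y}n\Big)|x|^{\frac12-H_1}|y|^{\frac12-H_2}W_1(dx)W_2(dy).$$
On this square, $|n^{-1}D_n((x+y)/n)|\le C/(1+|x+y|)$. Since $3/2<H<2$,
$$\iint_{\mathbb R^2}\frac{|x|^{1-2H_1}|y|^{1-2H_2}}{(1+|x+y|)^2}dx\,dy=C\int_{\mathbb R}\frac{|t|^{3-2H}}{(1+|t|)^2}dt<\infty.$$
By dominated convergence, the kernels tend in $L^2$ to the kernel $k_R$ of $R$. This proves the stated convergence.

By (A2) and Cauchy–Schwarz, $4\pi^2\operatorname{Var}R\ge(G_{11}G_{22}-|G_{12}|^2)\|k_R\|_2^2>0$. As an element of the second chaos, $R=\sum_m\mu_m(\xi_m^2-1)$, with i.i.d. standard normal $\xi_m$ and $\sum\mu_m^2<\infty$. Thus
$$\log|\mathbb Ee^{itR}|=-\tfrac14\sum_m\log(1+4\mu_m^2t^2)=o(t^2)\qquad(t\to\infty).$$
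This excludes both a Gaussian law and an independent Gaussian summand.

Next, $1/\tau_{jk}=H(H-1)\,\mathbb E(A_j+E_k)^{H-2}$. Here $A_j$ has density proportional to $e^{\alpha_ju}$ on $[0,s]$, and $E_k$ is an independent exponential variable with rate $\alpha_k$. If $\alpha_1>\alpha_2$, then $A_1$ is strictly stochastically larger than $A_2$, and $E_2$ is strictly stochastically larger than $E_1$. Since $H<2$, we get $\tau_{12}>\tau_{21}$. Symmetry gives the other cases.

(ii) Now $I_{12}=I_{21}$, so the terms at lag $0$ cancel. The bias of $\hat\eta_n$ is $O(1/n)$, and $n\hat\eta_n$ is in law a constant multiple of $Q_0$, with $\Delta=1$ and $n-s$ terms. Lemma 5.1 gives normality. By (A2),
$$\operatorname{Var}Q_0=\frac1{4\pi^2}\iint|K_0|^2\big(f_{11}(x)f_{22}(y)-f_{12}(x)f_{21}(y)\big)dx\,dy.$$
The proof of Lemma 5.1 shows that $\mathcal D^c$ contributes $O(1)$ and that $\mathcal D\cap\{|x|\le\delta\}$ contributes $O(n\delta)$. Apply Fejér's theorem on the remaining set and let $\delta\to0$. Since $f_{21}(-x)=f_{12}(x)$, we obtain $\sigma^2$. It is positive because $f>0$. ∎

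**Proof of Theorem 3.2.** Apply Lemma 5.1 with $s=1$ and $\ell=0$. ∎

**Proof of Theorem 3.3.** By self-similarity we may take unit step. Then
$$n\tilde\eta_n=\sum_{l=1}^nM_l(B^2_l-B^2_{l-1}),\qquad M_l=B^1_{l-1}+B^1_l-B^1_n.$$
Formula (2.3) gives $\mathbb E\tilde\eta_n-\eta=-\eta n^{H-1}$. Since $cI\le G\le CI$, by (A1) we may assume that $B^1$ and $B^2$ are independent when computing the order of the variance.

Let $\gamma(h)=(H_2(2H_2-1)+o(1))|h|^{2H_2-2}$ be the autocovariance of the increments of $B^2$. Let $\varphi(h)=\frac12\mathbb E(M_{l+h}-M_l)^2\sim2|h|^{2H_1}$. Polarization gives
$$\operatorname{Var}(n\tilde\eta_n)=\sum_{l=1}^n\mathbb EM_l^2\,\operatorname{Cov}(B^2_l-B^2_{l-1},B^2_n)-\sum_{|h|<n}(n-|h|)\varphi(h)\gamma(h).$$
The covariances in the first sum are positive and add up to $n^{2H_2}$, so this sum is $O(n^{2H})$. The second term is $O(n)$ for $H<\frac12$ and $O(n^{2H})$ for $H>\frac12$. For $H=\frac12$ it is, with its sign, asymptotic to $4H_2(1-2H_2)\,n\log n$, and $H_2<\frac12$.

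It remains to prove the lower bounds $cn$ and $cn^{2H}$. By (2.2),
$$\operatorname{Var}(n\tilde\eta_n)\ge c\iint\frac{|K(x,y)|^2\,dx\,dy}{|x|^{1+2H_1}|y|^{1+2H_2}},\qquad K=(e^{iy}-e^{ix})D_n(x+y)+e^{inx}-e^{iny}.$$
The region $1\le x\le2$, $|x+y|\le1/n$ gives $cn$. Moreover,
$$K(x/n,y/n)\to(y-x)\frac{e^{i(x+y)}-1}{x+y}+e^{ix}-e^{iy}\not\equiv0.$$
Rescaling and Fatou's lemma give $cn^{2H}$. ∎

**Proof of Theorem 3.5.** Let $\vartheta_n=(a_n,\psi_n)$ correspond to $(\theta_n,\Delta_n)$.

*Step 1: the initial estimator.* The subsample has step $m\Delta_n\in[1,1+\Delta_n]$. Its true parameter $\vartheta_n^\circ$ therefore stays in a compact subset of $(0,\infty)^d\times\Psi$. The entries of $\hat r'_h$ have bias $O(h/N)$ and, by (A3), variance $O(1/N)$ uniformly in $h$. Hence $\|\hat r'-r(\vartheta_n^\circ)\|_*=O_P(N^{-1/2})$.

Comparing the criterion at its minimizer and at $\vartheta_n^\circ$ gives
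$$\pi_1(a',\psi')=O_P(1),\qquad\|r(a',\psi')-r(\vartheta_n^\circ)\|_*=O_P(N^{-1/2}).$$
The first bound confines $(a',\psi')$ to a compact set with arbitrarily high probability. Then (2.6) yields $\bar a-a_n=O_P(m^{-1}N^{-1/2})$. Since $N\ge cn/m$ whenever $N\geq1$,
$$\bar a-a_n=O_P\big(\sqrt{\Delta_n/n}\big).\tag{5.1}$$
If $N=0$, then $n\Delta_n\le C$ and $|\bar a-a_n|\le C\Delta_n$, so (5.1) still holds.

Given $\bar a$, the rest of Definition 3.4 is equivariant under rescaling of the components of the data. Such a rescaling only shifts $\ell$. We may thus assume that the true $\ell$ is $0$, so that $\vartheta_n$ converges in $[0,\infty)^d\times\Psi$.

Then $\|\hat r-r(\vartheta_n)\|_*=O_P(n^{-1/2})$ and $\log\hat\sigma_j=O_P(1)$. By (5.1), replacing $\bar a$ by $a_n$ changes $r$ by $O_P(n^{-1/2})$, locally uniformly in $\psi$. The same comparison as above and the last part of Lemma 2.2 give
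$$\bar\vartheta-\vartheta_n=O_P(n^{-1/2}).\tag{5.2}$$

*Step 2: the score.* Let $g=g_{\vartheta_n}$. Let $\phi$ be Hermitian, with $\phi(-\lambda)=\overline{\phi(\lambda)}$ and Lipschitz norm $O(\varepsilon_n^{-C})$. In the notation of the appendix, $\frac n{2\pi}\int\operatorname{tr}(\phi\mathcal I_n)=X^\top T_n(\phi)X$, and $X$ has covariance $T_n(g)$. Consider
$$\frac{\sqrt n}{4\pi}\int\operatorname{tr}[\phi(\mathcal I_n-g)].\tag{5.3}$$
By (A1) and (A4), this variable has mean $o(1)$ and variance $\frac1{4\pi}\int\operatorname{tr}(\phi g)^2+o(1)$. Its cumulant of order $k\ge3$ is $O(n^{1-k/2}\varepsilon_n^{-Ck})=o(1)$. By Lemma 2.1, all this applies to linear combinations of the $\phi_p$ and of the $\partial_q\phi_p$.

By (2.5), $\|S_p\|\le CL$ for the coordinates of $\psi$, and $\|S_p\|\le C/(\Delta_n+|\lambda|)$ for those of $a$. Restrict to the coordinates that index $J=J(\theta,\Delta)$. Dominated convergence then gives
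$$J_n(\vartheta_n)\to J,\qquad\sqrt n\,U_n(\vartheta_n)\overset d\to\mathcal N(0,J).\tag{5.4}$$
The variance formula also gives $\sqrt n\,U_n(\vartheta_n)_a=O_P(\Delta_n^{-1/2})$.

*Step 3: linearization.* By (5.3) with $\phi=\partial_q\phi_p$,
$$\partial U_n(\vartheta_n)=-J_n(\vartheta_n)+O_P(\varepsilon_n^{-C}n^{-1/2}).$$
Near $\lim\vartheta_n$, the second derivatives of $U_n$ and the first derivatives of $J_n$ are bounded by $C\varepsilon_n^{-C}(1+\int\operatorname{tr}\mathcal I_n)=O_P(\varepsilon_n^{-C})$. Together with (5.2), this yields
$$U_n(\bar\vartheta)=U_n(\vartheta_n)-J_n(\vartheta_n)(\bar\vartheta-\vartheta_n)+o_P(n^{-1/2}),\qquad J_n(\bar\vartheta)=J_n(\vartheta_n)+o_P(1).\tag{5.5}$$

*Step 4: the three regimes.* Write $J_n(\vartheta_n)=\left(\begin{smallmatrix}A&B\\B^\top&E\end{smallmatrix}\right)$ and $U_n(\vartheta_n)=(U_a,U_\psi)$ in the coordinates $(a,\psi)$. Let $\psi^\star$ be the updated value of $\psi$. By passing to subsequences, it suffices to treat three cases.

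(a) *$\Delta>0$.* The claim follows directly from (5.4) and (5.5).

(b) *$\Delta_n<\varepsilon_n$.* Here $E\to J$ and $\|B\|\le C\int_{\varepsilon_n/2}^\pi L(\lambda)\lambda^{-1}d\lambda=O(\log^2\varepsilon_n)$. By (5.5),
$$\sqrt n(\psi^\star-\psi_n)=E^{-1}\sqrt n\,U_\psi-E^{-1}B^\top\sqrt n(\bar a-a_n)+o_P(1).$$
By (5.1), the second term is $O_P(\varepsilon_n^{1/2}\log^2\varepsilon_n)$. The claim follows from (5.4).

(c) *$\varepsilon_n\le\Delta_n\to0$.* On $[\Delta_n,2\Delta_n]$ we have $\chi_n=1$, and the term $x=\lambda$ is comparable to $f_{jj}$. All terms of $\partial_{a_j}f_{jj}$ are negative. Hence $|\partial_{a_j}f_{jj}|\ge cf_{jj}/\Delta_n$ on this interval. Since $f_{jj}$ does not depend on $a_k$ for $k\neq j$, for every $v\in\mathbb R^d$ we get there
$$\Big\|\sum_kv_kS_{a_k}\Big\|\ge\max_j\frac{|v_j\,\partial_{a_j}f_{jj}|}{f_{jj}}\ge\frac{c|v|}{\Delta_n}.$$
Integrating the square gives $\|A^{-1}\|\le C\Delta_n$. Also $\|B\|\le C\int L/(\Delta_n+|\lambda|)=O(\log^2\Delta_n)$.

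Consequently $E'=E-B^\top A^{-1}B\to J$. The matrix $J_n(\vartheta_n)^{-1}$ is bounded, and its $\psi$-block is $E'^{-1}$. By (5.5),
$$\sqrt n(\psi^\star-\psi_n)=E'^{-1}\sqrt n\,(U_\psi-B^\top A^{-1}U_a)+o_P(1).$$
The contribution of $U_a$ is $O_P(\Delta_n^{1/2}\log^2\Delta_n)$, so (5.4) gives the claim.

In each case, (5.5) also shows that $V^\star_n\to V(\theta,\Delta)$. The uniform statement follows by extracting convergent subsequences of $(\theta_n,\Delta_n)$. ∎

**Proof of Theorem 3.6.** (i) Let $\vartheta_n$ correspond to $(\theta,\Delta_n)$, and let $J=J(\theta,\Delta)$. Let $u$ be indexed like $J$, with $u_a=0$ if $\Delta=0$. Let $\mathbb P_{n,u}$ be the law of the data under $\vartheta_n+u/\sqrt n$. The corresponding points of $\Theta$ tend to $\theta$, because $\log\nu_j$ moves by $O((1+|\log\Delta_n|)/\sqrt n)$.

We shall prove local asymptotic normality: under $\mathbb P_{n,0}$,
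$$\log\frac{d\mathbb P_{n,u}}{d\mathbb P_{n,0}}=u^\top\Xi_n-\tfrac12u^\top Ju+o_P(1),\qquad\Xi_n\overset d\to\mathcal N(0,J).\tag{5.6}$$
The lower bound then follows from (A5), and the equality follows from Theorem 3.5 and the delta method.

After a deterministic rescaling of the data, we may assume $\ell=0$. Put $f=f_{\vartheta_n}$, $\Sigma=T_{n+2}(f)$ and
$$M=\Sigma^{-1/2}T_{n+2}(f_{\vartheta_n+u/\sqrt n}-f)\Sigma^{-1/2},\qquad\dot M=\Sigma^{-1/2}T_{n+2}(\partial_uf)\Sigma^{-1/2}.$$

*Step 1: operator norms.* Let $\Lambda=\log n+|\log\Delta_n|$, and evaluate $w$ at $\vartheta_n$. By (2.5), along the segment from $\vartheta_n$ to $\vartheta_n+u/\sqrt n$,
$$\pm\partial_u^kf\le CL^ke^{CL/\sqrt n}w,\qquad k=1,2.$$
We have $w_j\le1+C\Delta_n^{-2}|\lambda|^{1-2H_j}$. So for a large constant $K$ and large $n$, the integral of $L^2e^{CL/\sqrt n}w_j$ over $|\lambda|\le e^{-K\Lambda}$ is at most $1/n$. Outside this set, $L\le C\Lambda$.

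Since $w_j\ge1$, a trigonometric polynomial $P$ with $n+2$ terms satisfies $\sup|P|^2\le Cn\int|P|^2w_j$. Splitting the integral, we obtain
$$\int|P|^2L^ke^{CL/\sqrt n}w_j\le C\Lambda^k\int|P|^2w_j.$$
Since $f\ge cw$, Taylor's formula gives
$$\|\dot M\|\le C\Lambda,\qquad\|M-n^{-1/2}\dot M\|_2\le C\sqrt n\cdot\Lambda^2/n\to0.\tag{5.7}$$

*Step 2: upper bound for the information.* The $n+1$ vectors $Y_{l\Delta_n}-\operatorname{diag}(e^{-a_{n,j}})Y_{(l-1)\Delta_n}$ have density $F=\Pi f\Pi^*$, where $\Pi=\operatorname{diag}(1-e^{-a_{n,j}-i\lambda})$. Put $\dot F=\Pi(\partial_uf)\Pi^*$ and $T=T_{n+1}$.

The matrix $\dot M'=T(F)^{-1/2}T(\dot F)T(F)^{-1/2}$ is unitarily equivalent to a compression of $\dot M$ to a subspace of codimension $d$. Hence
$$\|\dot M\|_2^2\le\|\dot M'\|_2^2+2d\|\dot M\|^2=\|\dot M'\|_2^2+o(n).$$

For Hermitian $b$, the block symbol $\left(\begin{smallmatrix}F&b\\b&bF^{-1}b\end{smallmatrix}\right)$ is nonnegative. Taking a Schur complement gives $T(b)T(F)^{-1}T(b)\le T(bF^{-1}b)$. We use this with $b=I$ and $b=\dot F$:
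$$\|\dot M'\|_2^2\le\operatorname{tr}\big[T(F^{-1})T(\dot FF^{-1}\dot F)\big]=\frac{n+1}{2\pi}\int\operatorname{tr}\big[\mathcal F_n(F^{-1})\,\dot FF^{-1}\dot F\big].\tag{5.8}$$
Here $\mathcal F_n$ denotes the Fejér mean of order $n$.

By (2.5), $F\asymp\operatorname{diag}(\omega_j)$ with $\omega_j=a_{n,j}^2+\lambda^2+|\lambda|^{1-2H_j}$, and $\dot FF^{-1}\dot F\le CL^2F$. The integrand in (5.8) is therefore at most $CL^2\sum_j\omega_j\mathcal F_n(1/\omega_j)$.

For each $j$, one of $\omega_j$ and $1/\omega_j$ is bounded and the other is $O(|\lambda|^{-|2H_j-1|})$, uniformly in $n$. Fejér means are contractions on every $L^p$. So the integrands are bounded in $L^p$ for some $p>1$, and hence uniformly integrable.

Moreover, $F^{-1}$ converges in $L^1$ by dominated convergence, and $\mathcal F_n(F^{-1})$ has the same limit. The integrands thus converge in measure to $\operatorname{tr}S_u^2$, where $S_u=\sum_pu_pS_p$ is evaluated at $\lim\vartheta_n$. Vitali's theorem gives
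$$\limsup_n\frac{\|\dot M\|_2^2}{2n}\le u^\top Ju.$$

*Step 3: lower bound for the information.* Let $\xi$ be the data vector multiplied by $\Sigma^{-1/2}$. Define $\Xi_n$ by
$$u^\top\Xi_n=\frac{\xi^\top\dot M\xi-\operatorname{tr}\dot M}{2\sqrt n},$$
so that $\operatorname{Var}(u^\top\Xi_n)=\|\dot M\|_2^2/2n$.

Fix $\varepsilon>0$ and put $\chi^\varepsilon=\chi(|\cdot|/\varepsilon)$. Let $\phi=\chi^\varepsilon g^{-1}(\partial_ug)g^{-1}$, evaluated at $\lim\vartheta_n$, and let $Q=X^\top T_n(\phi)X/(2\sqrt n)$. By Lemma 2.1 and Fejér's theorem,
$$\operatorname{Cov}(u^\top\Xi_n,Q)=\frac1{2n}\operatorname{tr}[T_n(\phi)T_n(\partial_ug_{\vartheta_n})]\to\frac1{4\pi}\int\chi^\varepsilon\operatorname{tr}S_u^2.$$
By (A4), $\operatorname{Var}Q\to\frac1{4\pi}\int(\chi^\varepsilon)^2\operatorname{tr}S_u^2$. Apply Cauchy–Schwarz and let $\varepsilon\to0$. Together with Step 2, this shows that $\|\dot M\|_2^2/2n\to u^\top Ju$.

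*Step 4: conclusion.* By (5.7) and (A1), $u^\top\Xi_n\overset d\to\mathcal N(0,u^\top Ju)$ for every $u$. Also $\|M\|\to0$ and $\|M\|_2^2\to2u^\top Ju$. The log-likelihood ratio is therefore
$$-\tfrac12\log\det(I+M)+\tfrac12\xi^\top\big(I-(I+M)^{-1}\big)\xi=\tfrac12(\xi^\top M\xi-\operatorname{tr}M)-\tfrac14\|M\|_2^2+o_P(1).$$
Using (5.7) once more, we obtain (5.6).

(ii) Choose a non-zero direction in the plane $(\rho_{12},\zeta_{12})$ along which the linear form $\mathbb EY^1_0Y^2_0$ is constant. Let $\Phi\in L^1(\mathbb R)$ be the continuous-time spectral density of $Y$, and let $\dot\Phi$ be its derivative in this direction. Then $\Phi$ is affine along this direction, $\pm\dot\Phi\le C\Phi$, and $\int_{\mathbb R}\dot\Phi=0$.

The sampled density is $f(\lambda)=\Delta_n^{-1}\sum_k\Phi((\lambda+2\pi k)/\Delta_n)$, and similarly for $\dot f$. Since $\Phi\ge cI$ on $[1,2]$, we have $f\ge cI$ for large $n$.

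Periodization is a contraction from $L^1(\mathbb R)$ to $L^1(-\pi,\pi)$. On continuous functions with compact support it produces Riemann sums. By density, $\dot f\to\frac1{2\pi}\int_{\mathbb R}\dot\Phi=0$ in $L^1$.

Define $\dot M$ as above. Its operator norm is bounded, and its trace norm is at most $Cn\int\|\dot f\|=o(n)$. Hence $\|\dot M\|_2^2=o(n)$. Choose $t_n\to0$ with $\sqrt n\,t_n\to\infty$ and $t_n\|\dot M\|_2\to0$. Moving the parameter by $t_n$ in the chosen direction gives a Kullback–Leibler divergence $O(t_n^2\|\dot M\|_2^2)\to0$. A uniformly $\sqrt n$-consistent estimator would distinguish the two laws with vanishing error, which is impossible. ∎

## Appendix. Gaussian quadratic forms and the minimax bound

The following facts are standard.

**(A1)** Let $Z\sim\mathcal N(0,\Sigma)$, let $Q$ be symmetric and let $M=\Sigma^{1/2}Q\Sigma^{1/2}$. The $k$-th cumulant of $Z^\top QZ$ is $2^{k-1}(k-1)!\operatorname{tr}M^k$. So the standardized form is asymptotically normal when $\|M\|/\|M\|_2\to0$.

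If $\Sigma\le C\Sigma'$, then $\Sigma^{1/2}=O\Sigma'^{1/2}$ with $\|O\|^2\le C$. Thus, when $\Sigma\asymp\Sigma'$, replacing $\Sigma$ by $\Sigma'$ changes both norms of $M$ only by bounded factors.

**(A2)** Let $(Z^1,Z^2)$ be centered, stationary and Gaussian with density $f$. The form $\sum c_{lm}Z^1_lZ^2_m$ has Fourier kernel $K(x,y)=\sum c_{lm}e^{ilx+imy}$. By Wick's formula, its variance is
$$\frac1{4\pi^2}\iint\Big(|K(x,y)|^2f_{11}(x)f_{22}(y)+K(x,y)\overline{K(y,x)}f_{12}(x)f_{21}(y)\Big)dx\,dy.$$
The same formula, on $\mathbb R^2$ and with $G$ in place of $f$, holds for double integrals against $W_1(dx)W_2(dy)$. If $f$ is diagonal, the two norms of $M$ are fixed multiples of those of the operator with kernel $K\sqrt{f_{11}(x)f_{22}(y)}$.

**(A3)** Let $e$ and $z$ be jointly Gaussian, centered, stationary scalar sequences, and let $e$ have density $f_e$. By Wick's formula and Cauchy–Schwarz,
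$$\operatorname{Var}\sum_{l=1}^ne_lz_l\le2\operatorname{tr}(\Sigma_e\Sigma_z)\le2n\,\sup f_e\,\operatorname{Var}z_0.$$

**(A4)** Let $T_n(b)$ be the matrix with blocks $\frac1{2\pi}\int e^{i(l-m)\lambda}b(\lambda)d\lambda$, $1\le l,m\le n$. For periodic Lipschitz matrix functions $b_i$, with the supremum included in the Lipschitz norm,
$$\Big|\operatorname{tr}\prod_{i=1}^kT_n(b_i)-\frac n{2\pi}\int\operatorname{tr}\prod_{i=1}^kb_i\Big|\le C_k\prod_{i=1}^k\|b_i\|_{\rm Lip}.$$
Indeed, let $P$ project on $n$ consecutive Fourier modes. Then
$$\|(I-P)bP\|_2^2\le\sum_h|h|\,\|\hat b_h\|_2^2\le C\|b\|_{\rm Lip}^2.$$
So $T_n(b_1b_2)-T_n(b_1)T_n(b_2)=Pb_1(I-P)b_2P$ has trace norm at most $C\|b_1\|_{\rm Lip}\|b_2\|_{\rm Lip}$. The claim follows by induction.

**(A5)** (Hájek–Le Cam; see [19, Theorem 3.11.5].) Suppose that (5.6) holds for all $u$ with $J>0$, and that $\sqrt n(\kappa_n(u)-\kappa_n(0))\to Au$ for a matrix $A$. Then, for every loss and all estimators,
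$$\sup_{\mathcal U\text{ finite}}\liminf_n\max_{u\in\mathcal U}\mathbb E_{n,u}\,\mathcal L\big(\sqrt n(\hat\kappa_n-\kappa_n(u))\big)\ge\mathbb E\,\mathcal L\big(\mathcal N(0,AJ^{-1}A^\top)\big).$$
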